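\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}{Corollary}[theorem]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\Koop{\mathcal{K}}
\def\Rc{\mathcal{R}}
\def\Sc{\mathcal{S}}

\title{Sharp Sample Complexity of PageRank Selection\\ of Koopman Sub-dictionaries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hong, Li, Colbrook and Lyu select a nearly Koopman-invariant sub-dictionary by running personalized PageRank (PPR) on a row-normalized Extended Dynamic Mode Decomposition (EDMD) matrix. With $n$ observables and a score gap $\Delta$, their guarantee requires order $n^3\log n/\Delta^2$ snapshot pairs. We determine the worst-case requirement of their algorithm up to constants. We assume i.i.d.\ data, a fixed damping factor $\alpha$, their leakage condition with a factor two to spare, and uniform bounds on the observables, Gram spectrum, row sums and Koopman norm. The answer is
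\[
\sigma^2n^2\Bigl(\log\frac1\Delta+\frac{1}{\Delta\,(\log n)^{\log_2(1/\alpha)}}\Bigr)^2,
\]
where $\sigma$ bounds the projection residuals of the target observables. The upper and lower bounds match for large $n$ when $\sqrt{\log n/n}\lesssim\sigma\le1$ and $\alpha^{n/4}\le\Delta\le(1-\alpha)\alpha^2$. We also construct a measure-preserving system on which standard PageRank succeeds with $O(n\log n)$ samples while PPR needs order $n^2$. For a fixed target size and gap, truncating the rows of the EDMD matrix lowers the cost of detection to $O(n\log n)$. No such repair exists for the scores themselves: for $M\ge n^2/(1-\alpha)^2$ samples, their minimax $\ell^1$ error has order $\frac{\alpha}{1-\alpha}\,n/\sqrt M$.
\end{abstract}

\section{Introduction}

The Koopman operator $\Koop f=f\circ F$ describes a nonlinear map $F$ through its linear action on observables~\cite{koopman}. EDMD~\cite{edmd} fits a matrix to this action from $M$ snapshot pairs and a dictionary of $n$ observables. The resulting model is most useful when the dictionary is small and its span is close to invariant.

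Hong, Li, Colbrook and Lyu~\cite{hlcl} proposed a way to extract such a dictionary from a large one. They take the moduli of the EDMD coefficients, normalize them into a Markov chain on observables, and keep the observables with the highest PPR scores. They prove that this recovers a target with gap $\Delta$ and small leakage once $M\gtrsim n^3\log n/\Delta^2$, if the other constants in their bound are of order one.

\paragraph{The sample complexity problem.}
The method is meant for large initial dictionaries, so the dependence on $n$ decides when it can be used. Two facts suggest that the cubic bound is far from the truth. An exactly invariant target is detected as soon as the data matrix has full rank~\cite[Theorems~2 and~3]{hlcl}. Moreover, order $n\log n$ samples determine the EDMD matrix of a bounded, well-conditioned dictionary to constant accuracy in spectral norm~\cite{scaling}. We ask: \emph{how many samples does PPR selection need when invariance is only approximate?}

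\paragraph{Our approach.}
A residual of size $\sigma$ can put an error of size $\sigma/\sqrt M$ into every entry of a row. Once moduli are taken, these errors no longer cancel, and their total weight is $\sigma n/\sqrt M$. They act on the walker like the uniform teleportation that personalization was introduced to remove. This drains mass from target observables far from the seeds, and it supplies mass that the rest of the dictionary can concentrate on a wrong observable. We determine the worst case of both effects. The second is limited by the norm of $\Koop$: concentrating diffuse mass takes about $\log_2\log n$ steps, and each step costs a factor $\alpha$.

\paragraph{Contributions.}
All results concern i.i.d.\ data under the uniform bounds of Assumption~\ref{as:reg}. The detection results also use Assumption~\ref{as:target}, and the lower bounds are for large $n$.
\begin{enumerate}
\item \textbf{Sharp sample complexity.} We prove matching upper and lower bounds for the algorithm of~\cite{hlcl}, jointly in $n$, $\Delta$ and $\sigma$, over the ranges given in the abstract (Theorems~\ref{thm:upper} and~\ref{thm:lower}). For $\alpha=1/2$, constant $\sigma$ and $2^{-n/4}\le\Delta\le(\log n)^{-2}$, their bound can be improved by a factor of order $n\log^3n$ and no more.
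\item \textbf{Personalization can cost samples.} On one measure-preserving system, PPR needs order $n/\log n$ times as many samples as suffice for standard PageRank (Proposition~\ref{prop:pr}).
\item \textbf{A repair for detection.} Keeping the $N$ largest entries of each row, where $N$ is the target size, makes the cost nearly linear in $n$ for fixed $N$ and $\Delta$ (Proposition~\ref{prop:trunc}).
\item \textbf{Limits for all estimators.} For $M\ge n^2/(1-\alpha)^2$, the plug-in PPR vector is minimax optimal in $\ell^1$. For $M$ larger by a factor $\log^2n$, estimating just the PPR mass outside a given sub-dictionary is easier by at most a factor of order $\sqrt{\log n}$ (Theorem~\ref{thm:minimax}).
\end{enumerate}

\subsection{Related work}

\paragraph{Finite-sample EDMD and dictionary selection.}
The algorithm, the gap and the leakage condition studied here come from~\cite{hlcl}, which gives upper bounds based on the concentration estimate of~\cite{elias}. Other finite-data bounds appear in~\cite{nuske,philipp}. Abuduweili et al.~\cite[Proposition~1]{scaling} prove a spectral-norm bound that is $O(\sqrt{n\log n/M})$ in our setting. Substituting it into the argument of~\cite{hlcl} gives $M\gtrsim n^2\log n/\Delta^2$. Fassler et al.~\cite{fassler} give mean-square bounds that scale with the residual, and they analyze sparse variants of EDMD. Our row-wise error estimate belongs to the same least-squares theory~\cite{cdl}. The new parts of our upper bound are the control of the normalizing row sums and the way errors propagate through PPR. Dhor and Chen~\cite{dhor} prove an $M^{-1/2}$ lower bound for Koopman eigenvalues under Gaussian noise. We know of no earlier sample lower bound for PPR selection. The pruning methods of~\cite{ssd,conradie,shah} select linear combinations of observables and are not covered by our detection lower bound.

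\paragraph{PageRank perturbation and nonsmooth estimation.}
PageRank (PR) and its personalized form are described in~\cite{page,haveliwala}. Entrywise perturbation bounds for stationary distributions are developed in~\cite{ocinneide,thiede}. Our perturbations create edges where there were none, and we control them through the spectral norm of the signed matrix behind the chain. Collecting teleportation mass at one node is the idea of a link farm~\cite{farm}; our construction does this under a spectral-norm constraint. The minimax bounds use Assouad's method~\cite{tsybakov} and the moment-matching method of Lepski, Nemirovski and Spokoiny~\cite{lns}, with the priors of Cai and Low~\cite{cailow}. We transfer these arguments to noise-free observations of deterministic maps.

\section{Algorithm and assumptions}

\paragraph{Koopman operator and EDMD.}
Let $F:\mathcal M\to\mathcal M$, let $\mu$ be a probability measure on $\mathcal M$, and let $\Psi=[\psi_1,\dots,\psi_n]$, $n\ge2$, be a row of complex observables. Our $n$ is the $\tilde N$ of~\cite{hlcl}. The data are $M$ independent points of law $\mu$ and their exact images under $F$. Evaluating $\Psi$ on them gives the $M\times n$ matrices $\Psi(X)$ and $\Psi(Y)$. Put
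\[
G=\E[\Psi^*\Psi],\qquad A=\bigl(G^{-1}\E[\Psi^*(\Psi\circ F)]\bigr)^\top,\qquad \hat A=\bigl(\Psi(X)^+\Psi(Y)\bigr)^\top,\qquad E=\hat A-A,
\]
and $\hat G=\Psi(X)^*\Psi(X)/M$. Thus $A$ and $\hat A$ are the transposed population and empirical EDMD matrices. We write $A_i$ for a row, $r_i=\|A_i\|_1$, $\hat r_i=\|\hat A_i\|_1$ and $r_{\max}=\max_ir_i$. The \emph{residual}
\[
\rho_i=\Koop\psi_i-\sum_jA_{ij}\psi_j
\]
is orthogonal in $L^2(\mu)$ to the whole dictionary. We fix a constant $L\ge6$ throughout.

\begin{assumption}\label{as:reg}
We have $L^{-1}I\preceq G\preceq LI$ and $\|\Koop\|_{L^2\to L^2}\le L$. For all $i$, $\sup|\psi_i|\le L$ and $L^{-1}\le r_i\le L$.
\end{assumption}

This keeps the constants in~\cite[Corollary~4.1]{hlcl} independent of $n$, and it quantifies the standing assumption there that $\Koop$ is bounded. Since $A^\top$ represents a compression of $\Koop$ in a basis with Gram matrix $G$, it implies $\|A\|_2\le L^2$.

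\paragraph{Personalized PageRank.}
Let $\Rc(U)_{ij}=|U_{ij}|/\|U_i\|_1$. Fix $\alpha\in(0,1)$ and let the row vector $s$ be uniform on a seed set $\Sc$. For a nonnegative matrix $Q$ with row sums at most one, define
\[
\pi[Q]=(1-\alpha)\,s\,(I-\alpha Q)^{-1}.
\]
Set $P=\Rc(A)$, $\hat P=\Rc(\hat A)$, $\pi=\pi[P]$ and $\hat\pi=\pi[\hat P]$. Standard PR is the case in which every observable is a seed. A set in place of an index denotes a sum, as in $\pi(V)$ or $P(i,V)$.

\paragraph{The selection rule.}
Algorithm~1 of~\cite{hlcl}, which we call \emph{PPR selection}, returns the $N$ indices with the largest entries of $\hat\pi$. Given a target $T\supseteq\Sc$ of size $N$, it \emph{succeeds} if $\min_T\hat\pi>\max_{T^c}\hat\pi$, and it \emph{fails} if the reverse strict inequality holds.

Let $A^{(0)}$ be $A$ with the entries in $T\times T^c$ set to zero. Let $r^{(0)}_{\min}$ be its smallest absolute row sum, assumed positive. The vector $\pi^{(0)}=\pi[\Rc(A^{(0)})]$ is supported on $T$.

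\begin{assumption}\label{as:target}
The target has gap $\Delta\in(0,1/2]$ and residual $\sigma$, in the sense that
\[
\min_{i\in T}\pi^{(0)}(i)\ge\Delta,\qquad
\lambda:=\max_{i\in T}P(i,T^c)\le\frac{(1-\alpha)\,r^{(0)}_{\min}}{8\alpha\,r_{\max}}\,\Delta,\qquad
\max_{i\in T}\|\rho_i\|_{L^2}\le\sigma .
\]
\end{assumption}

At $\alpha=1/2$, the first two conditions are those of~\cite[Corollary~4.1]{hlcl} with half the permitted leakage. The third is no restriction when $\sigma=L$.

Unless stated otherwise, $c$, $C$ and $n_0$ are positive constants that depend only on $\alpha$ and $L$ and may change from line to line.

\section{Theoretical results}

We state the detection threshold in Section~\ref{sec:sharp}, compare other selection rules in Section~\ref{sec:other}, and treat arbitrary estimators in Section~\ref{sec:minimax}. Appendix~\ref{app:driven} constructs the systems, and Appendix~\ref{app:proofs} contains the proofs.

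\subsection{Sharp sample complexity of detection}\label{sec:sharp}

Define
\begin{equation}\label{eq:mstar}
h=(\log n)^{-\log_2(1/\alpha)},\qquad M_\star=\sigma^2n^2\Bigl(\log\frac1\Delta+\frac h\Delta\Bigr)^2 .
\end{equation}

\begin{theorem}[Upper bound]\label{thm:upper}
Suppose Assumptions~\ref{as:reg} and~\ref{as:target} hold with $\sigma\ge\sqrt{\log n/n}$. If $M\ge CM_\star$, then PPR selection succeeds with probability at least $1-1/n$.
\end{theorem}

\begin{theorem}[Lower bound]\label{thm:lower}
Let $n\ge n_0$, $0<\sigma\le1$ and $\alpha^{n/4}\le\Delta\le(1-\alpha)\alpha^2$. There are a piecewise affine map, a sampling measure, a dictionary of $n$ coordinate functions and a target with one seed that satisfy Assumptions~\ref{as:reg} and~\ref{as:target} and have the following property. For each $M$ with
\[
Cn\log n\le M\le cM_\star,
\]
with probability at least $1-1/n$, the matrix $\Psi(X)$ has full column rank and PPR selection fails. If $\sigma=1$, the sampling measure can be taken invariant.
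\end{theorem}

The interval in Theorem~\ref{thm:lower} contains $\lfloor cM_\star\rfloor$ once $\sigma^2n/\log n$ exceeds a large constant. This gives the following.

\begin{corollary}
Let $n\ge n_0$, $C\sqrt{\log n/n}\le\sigma\le1$ and $\alpha^{n/4}\le\Delta\le(1-\alpha)\alpha^2$. Let $M_0$ be the least number such that, for all $M\ge M_0$, PPR selection succeeds with probability at least $1/2$ on every instance satisfying Assumptions~\ref{as:reg} and~\ref{as:target}. Then $cM_\star\le M_0\le CM_\star$.
\end{corollary}

For $\alpha=1/2$ and $\sigma=1$, the threshold has order $n^2$ at constant gap and order $n^2/(\Delta\log n)^2$ when $\Delta\le(\log n)^{-2}$. In the latter regime, detection succeeds even though the rows of $\hat A$ can have $\ell^1$ errors of order $\Delta\log n$. An argument that requires these errors to be smaller than the gap therefore cannot reach the threshold.

\begin{remark}[Failure affects prediction]\label{rem:pred}
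In the system of Theorem~\ref{thm:lower}, each $\Koop\psi_i$ with $i\in T$ lies within $\sigma+\Delta$ of the span of the target. Every other sub-dictionary of size $N$ that contains the seed has a member whose Koopman image is at $L^2$ distance at least $1/10$ from the span of that sub-dictionary.
\end{remark}

\subsection{Standard PageRank and row truncation}\label{sec:other}

The sufficient sample sizes in~\cite{hlcl} favor PPR over standard PR. The actual requirements can be ordered the other way by a factor of almost $n$.

\begin{proposition}\label{prop:pr}
Let $\alpha=1/2$ and $n\ge n_0$. There is a measure-preserving system with a target of size three and one seed that satisfies Assumptions~\ref{as:reg} and~\ref{as:target} with $\Delta=1/8$ and $\sigma=1$, and has the following property. For each $M\ge Cn\log n$, with probability at least $1-1/n$:
\begin{enumerate}
\item[(i)] standard PR ranks the three target observables first;
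\item[(ii)] PPR selection fails if $M\le10^{-6}n^2$.
\end{enumerate}
\end{proposition}

The quadratic cost comes from normalizing many small spurious entries. Discarding them requires no parameter beyond the target size, which is already an input.

\begin{proposition}\label{prop:trunc}
Suppose Assumptions~\ref{as:reg} and~\ref{as:target} hold with $\sigma\ge\sqrt{\log n/n}$. Form $A^\sharp$ by keeping $N$ entries of largest modulus in each row of $\hat A$ and setting the others to zero. If
\[
M\ge C\bigl(n\log n+\sigma^2nN/\Delta^2\bigr),
\]
then PPR selection applied to $A^\sharp$ succeeds with probability at least $1-1/n$.
\end{proposition}

\subsection{Limits for all estimators}\label{sec:minimax}

The sampling term in~\cite[Theorem~4]{hlcl} bounds $\|\hat\pi-\pi\|_1$ by a multiple of $\frac{\alpha}{1-\alpha}\sqrt{n^3\log n/M}$. The leakage guarantee in~\cite[Corollary~16.2]{hlcl} uses the same estimate for the PPR mass outside a sub-dictionary. We now allow any estimator of these quantities. It may know $\mu$ and $\Psi$, and it sees the full states in each snapshot pair.

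\begin{theorem}[Minimax rates]\label{thm:minimax}
In this theorem the constants depend only on $L$. Let $n\ge n_0$ and $M\ge n^2/(1-\alpha)^2$, and put $\varrho=\frac{\alpha}{1-\alpha}\frac{n}{\sqrt M}$.
\begin{enumerate}
\item[(i)] Under Assumption~\ref{as:reg}, $\|\hat\pi-\pi\|_1\le C\varrho$ with probability at least $1-1/n$.
\item[(ii)] Let $\mu$ be Lebesgue measure on $[0,1)$, let $\Psi$ consist of the first $n$ Rademacher functions, and let $\Sc=\{1\}$. For every estimator of $\pi$, there is an interval exchange $F$ satisfying Assumption~\ref{as:reg} on which its $\ell^1$ error is at least $\varrho/128$ with probability at least $1/8$.
\item[(iii)] In the setting of (ii), suppose $M\ge n^2\log^2n/(1-\alpha)^2$. For every estimator of the number $1-\pi(1)$, there is such an $F$ on which its error is at least $c\varrho/\sqrt{\log n}$ with probability at least $1/8$.
\end{enumerate}
\end{theorem}

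\subsection{Sketch of proof for Theorems~\ref{thm:upper} and~\ref{thm:lower}}

Put $\tau=\sigma n/\sqrt M$. Sampling changes the normalization of each target row by a factor $1+O(\tau)$. Walks longer than $C\log(1/\Delta)$ carry negligible mass compared with $\Delta$, so this change is harmless when $\tau\log(1/\Delta)$ is small. Sampling also injects mass along a vector of Euclidean norm $O(\tau/\sqrt n)$. The next lemma shows that one observable can collect only $O(\tau h)$ of it.

\begin{lemma}[Diffuse mass concentrates slowly]\label{lem:focus}
Let $Q$ be a nonnegative $n\times n$ matrix with row sums at most one and columns of Euclidean norm at most $B$, where $B\ge1$. If $w\ge0$ is a row vector with $\|w\|_2\le\epsilon/\sqrt n$, then
\[
\|w(I-\alpha Q)^{-1}\|_\infty\le CB^2\epsilon h .
\]
\end{lemma}

The two conditions $\tau\log(1/\Delta)\lesssim1$ and $\tau h\lesssim\Delta$ amount to $M\gtrsim M_\star$.

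For the lower bound, the target is a cycle of length of order $\log(1/\Delta)$ with a small leak at the seed. Noise attenuates the far end of the cycle once per edge, but it attenuates the leak only once. This forces the first condition. Outside the cycle we place layers of sizes about $n,n^{1/2},n^{1/4},\dots,2$, joined by Hadamard blocks. The signs keep the spectral norm bounded. PPR discards the signs, so the layers funnel diffuse mass to two observables at the rate allowed by Lemma~\ref{lem:focus}. This forces the second condition.

\section{Conclusions}

Under the uniform bounds and in the parameter ranges above, PPR selection has worst-case sample complexity of order $M_\star$. The cubic dependence on $n$ in~\cite{hlcl} can be lowered to a quadratic one, which is attained at constant gap and residual. For small targets, row truncation avoids this cost. Estimating the population scores has a quadratic cost for every method.

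The hard systems depend on $n$ and are discontinuous. A fixed smooth system, whose residuals shrink as the dictionary grows, may need far fewer samples. We have not determined the threshold for $\sigma\ll\sqrt{\log n/n}$, and a factor $\sqrt{\log n}$ remains between parts (i) and (iii) of Theorem~\ref{thm:minimax}. Trajectory data and ill-conditioned dictionaries are also left open.

\appendix

\section{Background}

\subsection{Standard tools}

We use the two perturbation facts behind~\cite[Lemmas~12 and~13]{hlcl}. For nonzero rows $a$ and $b$, the triangle inequality gives
\begin{equation}\label{eq:norm}
\|\Rc(a)-\Rc(b)\|_1\le2\|a-b\|_1/\|a\|_1 .
\end{equation}
For substochastic $Q$ and $Q'$, the resolvent identity gives
\begin{align}
\pi[Q']-\pi[Q]&=\alpha\,\pi[Q']\,(Q'-Q)(I-\alpha Q)^{-1},\label{eq:res}\\
\|\pi[Q']-\pi[Q]\|_1&\le\frac{\alpha}{1-\alpha}\sum_i\pi[Q'](i)\,\|Q'_i-Q_i\|_1 .\label{eq:l1}
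\end{align}

We also use four published results, in which $C$ is absolute. In the first two, $\bar W$ is the average of $M$ independent copies of a centered variable $W$ with $\|W\|_2\le B$.
\begin{enumerate}
\item[(T1)] \emph{Bernstein's inequality}~\cite{tropp}. Let $W$ be a scalar or a Hermitian $n\times n$ matrix with $\|\E W^*W\|_2\le v$. With probability at least $1-n^{-10}$,
\[
\|\bar W\|_2\le C\bigl(\sqrt{v\log n/M}+B\log n/M\bigr).
\]
\item[(T2)] \emph{The Talagrand--Bousquet inequality}~\cite[Chapter~12]{blm}. Let $W$ be a vector with $\E|u^*W|^2\le v$ for all unit vectors $u$. Then the conclusion of (T1) holds with $C\,\E\|\bar W\|_2$ added to the right side.
\item[(T3)] \emph{Random signs}~\cite{blm,szarek}. Let $z$ be uniform on $\{\pm1\}^M$ and let $w$ be a real unit vector. Then $2^{-1/2}\le\E|w^\top z|\le1$ and $\Pr(|w^\top z|>t)\le2e^{-t^2/2}$. If $f$ is convex and $\Lambda$-Lipschitz on $\R^M$, then $|f(z)-\E f(z)|\le C\Lambda\sqrt{\log n}$ with probability at least $1-n^{-10}$.
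\item[(T4)] \emph{Moment matching}~\cite[Lemma~1 and Section~3.1]{cailow}. For all large even $k$, there are probability measures $\nu_0,\nu_1$ on $[-1,1]$ whose moments agree up to order $k$ and for which $\int|t|\,d\nu_1-\int|t|\,d\nu_0\ge1/(2k)$.
\end{enumerate}

\subsection{Rows of the EDMD matrix}

Part (b) below says that sampling cannot shrink a row sum by much, even at sample sizes where it can inflate the sum greatly. This is why Theorem~\ref{thm:upper} needs no residual bound outside the target.

\begin{lemma}\label{lem:rows}
Suppose Assumption~\ref{as:reg} holds and $M\ge Cn\log n$. With probability at least $1-n^{-2}$, the following hold for all $i$, with constants depending only on $L$:
\begin{enumerate}
\item[(a)] $\|\hat G-G\|_2\le1/(2L)$ and $\|\hat A\|_2\le C$;
\item[(b)] $\hat r_i\ge r_i/2$;
\item[(c)] $\|E_i\|_2\le C\bigl(\|\rho_i\|_{L^2}\sqrt n+\sqrt{\log n}\bigr)/\sqrt M$.
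\end{enumerate}
\end{lemma}

\begin{proof}
Write $\hat\E$ for the sample mean. We apply (T1) and (T2) at most $n^4$ times and take a union bound.

(a) Both $\Psi$ and $\Psi\circ F$ have squared Euclidean norm at most $L^2n$ and Gram matrix of norm at most $L^3$. By (T1) with $B,v\le Cn$, each empirical Gram matrix is within $1/(2L)$ of its mean. Hence $\hat G\succeq I/(2L)$ and $\|\hat A\|_2\le\|\Psi(X)^+\|_2\|\Psi(Y)\|_2\le C$.

(b) Choose $z\in\mathbb C^n$ with $|z_j|=1$ and $\sum_j\bar z_jA_{ij}=r_i$, and put $f=\Psi G^{-1}z$. Then
\[
\E|f|^2\le Ln,\qquad\sup|f|\le L^2n,\qquad\E[\bar f\psi_j]=\bar z_j,\qquad\E[\bar f\,\Koop\psi_i]=r_i .
\]
By (T1), the sample versions of the last two expectations have error at most $1/(4L)$. Since $f$ lies in the span of the dictionary, the normal equations give
\[
\hat\E[\bar f\,\Koop\psi_i]=\sum_j\hat A_{ij}\,\hat\E[\bar f\psi_j].
\]
Taking moduli yields $\frac34r_i\le\frac54\hat r_i$.

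(c) We have $E_i^\top=\hat G^{-1}\hat\E[\Psi^*\rho_i]$ and $\sup|\rho_i|\le2L^2$. The vector $W=\Psi^*\rho_i$ is centered and satisfies the hypotheses of (T2) with $B=2L^3\sqrt n$ and $v=4L^5$. Also
\[
\E\|\bar W\|_2\le\bigl(\E\|W\|_2^2/M\bigr)^{1/2}\le L\|\rho_i\|_{L^2}\sqrt{n/M}.
\]
The claim follows because $\sqrt n\log n/M\le\sqrt{\log n/M}$.
\end{proof}

\section{Driven linear systems}\label{app:driven}

Let $r=1/6$. Call a real $n\times n$ matrix $A$ a \emph{template} if $\|A\|_2\le1/2$ and every row has $\ell^1$ norm $r$ and at most $\sqrt n$ nonzero entries. For $u\in[0,1)$, let $\zeta(u)\in\{\pm1\}^n$ encode the first $n$ binary digits of $u$. Given a template and $\sigma\in(0,1]$, define on $[0,1)\times[-2,2]^n$
\begin{equation}\label{eq:driven}
F(u,x)=\bigl(2^nu\bmod1,\ Ax+\sigma\zeta(u)\bigr),\qquad\psi_i(u,x)=x_i .
\end{equation}
This is a stable linear system driven by a chaotic variable that the dictionary omits.

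Let $x^{0}$ be uniform on $[-\sqrt3,\sqrt3]^n$ and let $x^{k+1}=Ax^{k}+\sigma\zeta^{k}$, with independent uniform sign vectors $\zeta^k$. Let $\mu_k$ be the product of Lebesgue measure and the law of $x^k$. We sample from
\[
\mu=\sum_{k\ge0}2^{-k-1}\mu_k .
\]
For uniform $u$, the point $2^nu\bmod1$ is uniform and independent of $\zeta(u)$. Hence $F_\#\mu_k=\mu_{k+1}$, so $F_\#\mu\le2\mu$ and $\|\Koop\|\le\sqrt2$. The second-moment matrices of the $x^k$ satisfy $G_0=I$ and $G_{k+1}=AG_kA^\top+\sigma^2I\preceq\frac43I$. Therefore
\begin{equation}\label{eq:gram}
\tfrac12I\preceq G\preceq\tfrac43I .
\end{equation}
When $\sigma=1$, we may instead take the product of Lebesgue measure and the law of $\sum_{k\ge0}A^k\zeta^k$. This measure is invariant, and $G=\sum_kA^k(A^k)^\top$ again satisfies~\eqref{eq:gram}.

Under either measure, $\zeta(u)$ is centered and independent of $x$. So the transposed population EDMD matrix is the template $A$, the residuals are $\rho_i=\sigma\zeta_i$, and Assumption~\ref{as:reg} holds.

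\begin{lemma}[Sampling noise in a driven system]\label{lem:noise}
Consider~\eqref{eq:driven} with $n\ge n_0$ and $M\ge Cn\log n$. Fix a set $V$ of at least $n/4$ indices, and put
\[
\tau=\frac{\sigma n}{\sqrt M},\qquad\delta=6\sigma\sqrt{\frac{\log n}{M}},\qquad t=\min_i\hat r_i,\qquad\theta=\frac rt .
\]
With probability at least $1-1/n$, the matrix $\Psi(X)$ has full column rank and, for all $i,j$,
\begin{gather}
1+\tau\le1/\theta\le1+18\tau,\label{eq:theta}\\
\frac{(\theta P_{ij}-\delta/t)_+}{1+n^{-1/3}}\le\hat P_{ij}\le\theta P_{ij}+\delta/t,\label{eq:entry}\\
\sum_{j\in V}|E_{ij}|/\hat r_i\ge\tau/(20t).\label{eq:inflow}
\end{gather}
\end{lemma}

\begin{proof}
Condition on the sampled values of $x$, and suppose $\frac14I\preceq\hat G\preceq2I$. By Lemma~\ref{lem:rows}(a) and~\eqref{eq:gram}, this has probability at least $1-n^{-2}$. Then
\[
E_i^\top=\sigma\,\Psi(X)^+z^{i},
\]
where $z^i$ is uniform on $\{\pm1\}^M$. Row $j$ of $\Psi(X)^+$ has squared norm $(\hat G^{-1})_{jj}/M\in[1/(2M),4/M]$. By (T3),
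\[
\frac{\tau}{2n}\le\E|E_{ij}|\le\frac{2\tau}{n},
\]
and $\max_{i,j}|E_{ij}|\le\delta$ outside an event of probability $2n^{-5/2}$.

For a fixed set $J$, the sum $\sum_{j\in J}|E_{ij}|$ is a convex function of $z^i$. Its Lipschitz constant is at most $\sigma\sqrt n\,\|\Psi(X)^+\|_2\le2\tau/\sqrt n$, and its mean does not depend on $i$. We apply (T3) for every $i$, with $J=V$ and with $J$ the full index set. Outside an event of probability $2n^{-9}$, all these sums are within $C\tau\sqrt{\log n/n}$ of their means.

Since $A_i$ has at most $\sqrt n$ nonzero entries,
\[
\bigl|\hat r_i-r-\|E_i\|_1\bigr|\le2\sqrt n\,\delta=12\tau\sqrt{\log n/n}.
\]
Thus $\hat r_i=r+m+O(\tau\sqrt{\log n/n})$, where $m\in[\tau/2,2\tau]$ is the same for all $i$. For large $n$ we obtain
\[
r+\tau/4\le t\le r+3\tau,\qquad\max_i\hat r_i\le(1+n^{-1/3})t,\qquad\sum_{j\in V}|E_{ij}|\ge\tau/10 .
\]
Together with $|A_{ij}|=rP_{ij}$ and $|E_{ij}|\le\delta$, these give~\eqref{eq:theta}--\eqref{eq:inflow}.
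\end{proof}

\section{Proofs}\label{app:proofs}

\subsection{The upper bound}

\emph{Goal.} We prove Lemma~\ref{lem:focus} and Theorem~\ref{thm:upper}.

\emph{Strategy.} We give the true and perturbed rows a common denominator. The change of denominator is controlled by the length of a walk, and the change of numerator by Lemma~\ref{lem:focus}.

\begin{proof}[Proof of Lemma~\ref{lem:focus}]
By scaling, take $\epsilon=1$. Then $\|wQ^k\|_1\le\|w\|_1\le1$. Put $m_k=\|wQ^k\|_\infty$, so that $m_0\le n^{-1/2}$. The Cauchy--Schwarz inequality gives
\[
m_{k+1}\le B\|wQ^k\|_2\le B\sqrt{m_k}.
\]
By induction, $m_k\le B^2e^{-y_k/2}$, where $y_k=2^{-k}\log n$. With $\beta=\log_2(1/\alpha)$ we have $\alpha^k=h\,y_k^\beta$. Hence
\[
\sum_{k\ge0}\alpha^km_k\le B^2h\sum_{k\ge0}y_k^\beta e^{-y_k/2}\le B^2h\sum_{l\in\mathbb Z}2^{(l+1)\beta}e^{-2^{l-1}},
\]
because each interval $[2^l,2^{l+1})$ contains at most one $y_k$. The last series converges since $\beta>0$.
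\end{proof}

\begin{lemma}[Entrywise comparison]\label{lem:compare}
Let $U$ have nonzero rows, and let the columns of $\Rc(U)$ have Euclidean norm at most $B$, where $B\ge1$. Suppose that $\epsilon\le1/2$ and
\[
\|U'_i-U_i\|_2\le\epsilon\|U_i\|_1/\sqrt n\quad\text{for all }i .
\]
Put $p=\pi[\Rc(U)]$ and $p'=\pi[\Rc(U')]$. Then for every integer $k\ge1$ and every $j$,
\[
p'(j)\ge(1-k\epsilon)\,p(j)-\alpha^k-CB^2\epsilon h .
\]
The same inequality holds with $p$ and $p'$ exchanged.
\end{lemma}

\begin{proof}
Let $t_i=\max(\|U_i\|_1,\|U'_i\|_1)$, $Q_{ij}=|U_{ij}|/t_i$ and $Q'_{ij}=|U'_{ij}|/t_i$. Since $\|U'_i-U_i\|_1\le\epsilon\|U_i\|_1$, we have entrywise
\[
(1-\epsilon)\Rc(U)\le Q\le\Rc(U),\qquad(1-\epsilon)\Rc(U')\le Q'\le\Rc(U').
\]
The terms of order at least $k$ in the Neumann series for $p$ have total mass $\alpha^k$. Therefore
\begin{equation}\label{eq:sandwich}
p(j)\ge\pi[Q](j)\ge(1-\epsilon)^k\bigl(p(j)-\alpha^k\bigr)\ge(1-k\epsilon)p(j)-\alpha^k,
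\end{equation}
and likewise for $p'$ and $Q'$.

Each row of $|Q'-Q|$ has Euclidean norm at most $\epsilon/\sqrt n$, and hence so does $w=\pi[Q']\,|Q'-Q|$. By~\eqref{eq:res} and Lemma~\ref{lem:focus},
\[
\|\pi[Q']-\pi[Q]\|_\infty\le\|w(I-\alpha Q)^{-1}\|_\infty\le CB^2\epsilon h .
\]
Combining this with~\eqref{eq:sandwich} and its primed version proves both inequalities.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Since $M_\star\ge(\log2)^2\,n\log n$, we may work on the event of Lemma~\ref{lem:rows}. Let $U$ have rows $A_i$ for $i\in T$ and rows $\hat A_i$ for $i\notin T$, and put $p=\pi[\Rc(U)]$.

\emph{Step 1: the gap for $p$.} For $i\in T$, \eqref{eq:norm} gives $\|\Rc(A_i)-\Rc(A^{(0)}_i)\|_1\le2\lambda$. As $\pi^{(0)}$ is supported on $T$, \eqref{eq:l1} gives
\[
\|p-\pi^{(0)}\|_1\le\frac{2\alpha\lambda}{1-\alpha}\le\frac\Delta4 .
\]
So $p\ge3\Delta/4$ on $T$ and $p\le\Delta/4$ outside $T$.

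\emph{Step 2: comparison with $\hat\pi$.} We have $\|U\|_2\le\|A\|_2+\|\hat A\|_2\le C$ and $\|U_i\|_1\ge1/(2L)$. So the columns of $\Rc(U)$ have Euclidean norm at most a constant $B$. By Lemma~\ref{lem:rows}(c) and $\sigma\ge\sqrt{\log n/n}$, the matrix $U'=\hat A$ satisfies the row condition of Lemma~\ref{lem:compare} with $\epsilon=C\sigma n/\sqrt M$.

Let $k$ be the least integer with $\alpha^k\le\Delta/32$, so that $k\le C\log(1/\Delta)$. By~\eqref{eq:mstar},
\[
\epsilon\Bigl(\log\frac1\Delta+\frac h\Delta\Bigr)=C\sqrt{M_\star/M}.
\]
If $M/M_\star$ exceeds a large constant, then $k\epsilon\le1/8$ and the last term in Lemma~\ref{lem:compare} is at most $\Delta/32$. For $i\in T$ and $j\notin T$, that lemma now gives
\[
\hat\pi(i)\ge\frac78\cdot\frac{3\Delta}4-\frac\Delta{16}>\frac\Delta2,\qquad
\hat\pi(j)\le\frac87\Bigl(\frac\Delta4+\frac\Delta{16}\Bigr)<\frac\Delta2 .\qedhere
\]
\end{proof}

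\subsection{The lower bound}

\emph{Goal.} We prove Theorem~\ref{thm:lower} and Remark~\ref{rem:pred}.

\emph{Strategy.} We build a template from a cycle and a funnel. The score at the end of the cycle is bounded by a signal term plus a noise term. We show that the best outside score exceeds twice each of them.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{Step 1: the template.} Let $d$ be the largest integer with $(1-\alpha)\alpha^d\ge\Delta$. The range of $\Delta$ gives
\begin{equation}\label{eq:d}
2\le d<n/4,\qquad\Delta\le\alpha^d\le C\Delta,\qquad1\le\log(1/\Delta)\le C(d-1).
\end{equation}
Label the target $T=\{0,\dots,d\}$ and take the seed $0$.

Let $b=\lfloor\log_2n\rfloor-1$ and $q=\lceil\log_2b\rceil$. Outside $T$, choose disjoint layers $V_0,\dots,V_q$ of sizes $m_l=2^{\lceil b/2^l\rceil}$. These sizes are strictly decreasing powers of two, and
\[
\frac n4<m_0\le\frac n2,\qquad m_1\le\sqrt n,\qquad m_{l+1}\ge\sqrt{m_l},\qquad m_q=2,\qquad\alpha^q\ge ch .
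\]
In particular $\sum_{l\ge1}m_l\le2\sqrt n$, so the layers fit when $n$ is large. Fix $v\in V_q$ and put $\lambda=(1-\alpha)\Delta/16$. The nonzero entries of $A$ are as follows.
\begin{itemize}
\item \emph{Cycle:} $A_{01}=r(1-\lambda)$, $A_{k,k+1}=r$ for $1\le k<d$, and $A_{d0}=r$.
\item \emph{Leak:} $A_{0v}=r\lambda$.
\item \emph{Funnel:} for $l<q$, the $V_l\times V_{l+1}$ block is $r/m_{l+1}$ times the first $m_{l+1}$ columns of a $\pm1$ Hadamard matrix of order $m_l$.
\item \emph{Loops:} $A_{ii}=r$ for $i\in V_q$ and for all unused indices $i$.
\end{itemize}
Every row has $\ell^1$ norm $r$ and at most $\sqrt n$ nonzero entries. A funnel block has spectral norm $r\sqrt{m_l}/m_{l+1}\le r$. The cycle and the funnel blocks occupy disjoint rows and disjoint columns, so together they have norm at most $r$. The loops and the leak each add at most $r$. Hence $\|A\|_2\le3r=1/2$, and $A$ is a template.

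Take the system~\eqref{eq:driven}. For $k\in T$ we have $\pi^{(0)}(k)\ge(1-\alpha)\alpha^k\ge\Delta$. The leakage is $\lambda$, and $r^{(0)}_{\min}/r_{\max}=1-\lambda\ge1/2$. So Assumption~\ref{as:target} holds.

From now on we work on the event of Lemma~\ref{lem:noise} with $V=V_0$. We use the equation $\hat\pi=(1-\alpha)s+\alpha\hat\pi\hat P$ repeatedly, and we put $\omega=\max_{j\notin T}\hat\pi(j)$.

\emph{Step 2: the end of the cycle.} For $1\le k\le d$, the only nonzero entry in column $k$ of $P$ is in row $k-1$. By~\eqref{eq:entry}, $\hat\pi(k)\le\alpha\theta\,\hat\pi(k-1)+\delta/t$. Iterating gives
\begin{equation}\label{eq:end}
\hat\pi(d)\le a_1+a_2,\qquad a_1=(\alpha\theta)^d\le C\Delta\theta^d,\qquad a_2=\frac{\delta}{(1-\alpha)t}.
\end{equation}

\emph{Step 3: mass in the funnel.} The columns of $A$ indexed by $V_0$ vanish, so~\eqref{eq:inflow} gives $\hat\pi(V_0)\ge\alpha\tau/(20t)$. For $i\in V_l$ with $l<q$, \eqref{eq:entry} gives
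\[
\hat P(i,V_{l+1})\ge\theta\,\frac{1-m_{l+1}\delta/r}{1+n^{-1/3}} .
\]
Here $\sum_lm_{l+1}\delta/r\le72\sqrt{n\log n/M}\le1/2$, and $(1+n^{-1/3})^q\le2$ for large $n$. Multiplying over the layers, we obtain
\begin{equation}\label{eq:layers}
\hat\pi(V_l)\ge\frac{\alpha\tau}{80\,t}\,(\alpha\theta)^l\qquad(0\le l\le q).
\end{equation}

\emph{Step 4: $\omega>2a_2$.} We have $\omega\ge\hat\pi(V_1)/\sqrt n$ and $\delta=6\tau\sqrt{\log n}/n$. By~\eqref{eq:layers}, \eqref{eq:theta} and $\sigma\le1$,
\[
\frac{\omega}{a_2}\ge c\,\theta\sqrt{\frac n{\log n}}\ge\frac{c}{\sqrt{\log n/n}+18\sqrt{n\log n/M}} .
\]
This exceeds $2$ when $n\ge n_0$ and $M\ge Cn\log n$.

\emph{Step 5: $\omega>2a_1$.} Since $\hat\pi(0)\ge1-\alpha$, the leak and~\eqref{eq:entry} give
\[
\omega\ge\hat\pi(v)\ge\tfrac12\alpha(1-\alpha)(\theta\lambda-\delta/t).
\]
By Step~4, $\delta/t\le\omega$, and so $\omega\ge c\,\theta\Delta$. Using~\eqref{eq:theta} and~\eqref{eq:d},
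\begin{equation}\label{eq:first}
\omega/a_1\ge c\,\theta^{1-d}\ge c(1+\tau)^{d-1}\ge c\,\tau\log(1/\Delta).
\end{equation}
Next, \eqref{eq:layers} with $l=q$ and $1/t=\theta/r$ gives $\omega\ge\hat\pi(V_q)/2\ge c\,\tau h\,\theta^{q+1}$. If $d>q$, it follows that
\begin{equation}\label{eq:second}
\omega/a_1\ge c\,\tau h/\Delta .
\end{equation}
If $d\le q$, then $\Delta\ge c\alpha^q\ge ch$, and~\eqref{eq:second} follows from~\eqref{eq:first}. Averaging the two bounds,
\[
\frac{\omega}{a_1}\ge c\,\tau\Bigl(\log\frac1\Delta+\frac h\Delta\Bigr)=c\sqrt{M_\star/M}.
\]
This exceeds $2$ when $M/M_\star$ is below a small constant. By~\eqref{eq:end}, $\omega>\hat\pi(d)$, so PPR selection fails.
\end{proof}

\begin{proof}[Proof of Remark~\ref{rem:pred}]
For $i\in T$, the part of $\Koop\psi_i$ that is not a multiple of a target observable has norm at most $\sigma+r\lambda\|\psi_v\|_{L^2}\le\sigma+\Delta$. A set $S\ne T$ of size $N$ that contains $0$ must contain some $i\in T$ whose successor $i'$ on the cycle is not in $S$. Since $\rho_i$ is orthogonal to the dictionary, \eqref{eq:gram} shows that $\Koop\psi_i$ is at distance at least $|A_{ii'}|/\sqrt2\ge1/10$ from the span of $S$.
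\end{proof}

\subsection{Standard PageRank and row truncation}

\begin{proof}[Proof of Proposition~\ref{prop:pr}]
Use the cycle and leak above with $d=2$, $\lambda=1/256$ and any $v\notin T$. Replace the funnel and the loops by
\[
A_{ik}=r/\sqrt n\quad(k\in T),\qquad A_{ii}=r(1-3/\sqrt n),\qquad\text{for every }i\notin T .
\]
Then $\|A\|_2\le r(1+\sqrt3+\lambda)\le1/2$, so $A$ is a template. Take $\sigma=1$ and the invariant measure. Since $\pi^{(0)}=(4,2,1)/7$ on $T$ and $\lambda\le(1-\lambda)/64$, Assumption~\ref{as:target} holds with $\Delta=1/8$.

Work on the event of Lemma~\ref{lem:noise} and put $\kappa=\theta/\sqrt n$. For $n\ge n_0$ and $M\ge Cn\log n$,
\[
\frac\delta t=36\kappa\sqrt{\frac{n\log n}M}\le\frac\kappa{100},\qquad
\frac1n\le\kappa\,\frac{1+18\tau}{\sqrt n}\le\frac\kappa{100}.
\]

(i) Let $p$ be the standard PR vector of $\hat P$ and let $m=\max_Tp$. By~\eqref{eq:entry},
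\[
m\le\frac1{2n}+\frac12\Bigl(m+\kappa+\frac\kappa{100}\Bigr),\qquad
p(j)\le\frac1{2n}+\frac12\Bigl(p(j)+\lambda m+\frac\kappa{100}\Bigr)\quad(j\notin T).
\]
Hence $m\le2\kappa$ and $p(j)\le\kappa/30$ for $j\notin T$. In particular $p(T^c)\ge1/2$. For $k\in T$, the lower bound in~\eqref{eq:entry} gives
\[
p(k)\ge\tfrac12\,p(T^c)\cdot\tfrac12(\kappa-\kappa/100)\ge\kappa/10 .
\]

(ii) For PPR, \eqref{eq:entry} gives $\hat\pi(k)\le\frac12\bigl(\theta\hat\pi(k-1)+1.01\kappa\bigr)$ for $k=1,2$. Using also $1/2\le\hat\pi(0)\le1$, we get
\[
\hat\pi(2)\le\theta\Bigl(\frac\theta4+\frac1{\sqrt n}\Bigr),\qquad
\hat\pi(v)\ge\frac18\Bigl(\theta\lambda-\frac\kappa{100}\Bigr)\ge\theta\Bigl(\frac1{2048}-\frac1{\sqrt n}\Bigr).
\]
If $M\le10^{-6}n^2$, then $\theta\le10^{-3}$ by~\eqref{eq:theta}. So $\hat\pi(v)>\hat\pi(2)$ for large $n$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:trunc}]
On the event of Lemma~\ref{lem:rows}, no row of $A^\sharp$ vanishes and $\xi:=\max_{i\in T}\|E_i\|_2\le C\sigma\sqrt{n/M}$. Fix $i\in T$ and let $J$ be the set of retained indices in row $i$. The sets $T\setminus J$ and $J\setminus T$ have equal size, so $\sum_{T\setminus J}|\hat A_{ij}|\le\sum_{J\setminus T}|\hat A_{ij}|$. Therefore
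\[
\|A^\sharp_i-A^{(0)}_i\|_1\le\sum_{j\in T}|E_{ij}|+2\sum_{j\in J\setminus T}|\hat A_{ij}|\le3\sqrt N\,\xi+2\lambda r_{\max}.
\]
We also have $r^{(0)}_{\min}\ge c$. If $\lambda\le1/2$, this follows from $r^{(0)}_{\min}\ge(1-\lambda)/L$, and otherwise it follows from the leakage condition. By~\eqref{eq:norm} and~\eqref{eq:l1},
\[
\bigl\|\pi[\Rc(A^\sharp)]-\pi^{(0)}\bigr\|_1\le\frac{2\alpha\,(3\sqrt N\xi+2\lambda r_{\max})}{(1-\alpha)\,r^{(0)}_{\min}}\le C\sigma\sqrt{\frac{nN}M}+\frac\Delta2<\Delta .
\]
The difference between a target score and an outside score is at least $\Delta$ under $\pi^{(0)}$. It changes by at most this $\ell^1$ distance, so it stays positive.
\end{proof}

\subsection{Minimax rates}

\emph{Goal.} We prove Theorem~\ref{thm:minimax}.

\emph{Strategy.} We hide a vector $a$ in one row of $A$. Exact observations of a map could reveal $a$ through its fine structure, so we randomize that structure without changing $A$. The data then carry essentially no more information than $M$ biased sign vectors.

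\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
\emph{Part (i).} Since $\|\rho_i\|_{L^2}\le L$ and $M\ge n^2\ge Cn\log n$, Lemma~\ref{lem:rows} gives $\|E_i\|_1\le Cn/\sqrt M$ for all $i$. Now apply~\eqref{eq:norm} and~\eqref{eq:l1}.

\emph{The family for (ii) and (iii).} The dictionary labels the $2^n$ dyadic cells of $[0,1)$ by the points of $\{\pm1\}^n$. Let $a\in\R^n$ satisfy $a_1=0$ and $\ell:=\|a\|_1\le(1-\alpha)/2$. Let $p_a$ be the law on $\{\pm1\}^n$ with density $1+a^\top z\ge1/2$ relative to the uniform law.

Draw $y$ uniformly and $z\sim p_a$ independently. Set $x=y$ or $x=y_1z$ according to a fair coin, and let $\Gamma_a$ be the law of $(x,y)$. Both of its marginals are uniform. Cut each cell $x$ into intervals of lengths $\Gamma_a(x,y)$ and translate these so that they tile the corresponding cells $y$. This defines an interval exchange $F_a$.

Our family consists of the maps $F=g'\circ F_a\circ g^{-1}$, where $g$ and $g'$ are interval exchanges that preserve every cell. For each of them, $(\Psi,\Psi\circ F)$ has law $\Gamma_a$. Hence $G=I$ and $A=\E[yx^\top]=\frac12(I+e_1a^\top)$, and Assumption~\ref{as:reg} holds. Solving the PPR equation gives
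\begin{equation}\label{eq:pia}
\pi(j)=\frac{\alpha|a_j|}{1-\alpha+\ell}\quad(j\ge2),\qquad1-\pi(1)=\frac{\alpha\ell}{1-\alpha+\ell}.
\end{equation}

\emph{Reduction to sign vectors.} Choose $g$ and $g'$ independently as follows. Split each cell into $D$ equal pieces, permute the pieces uniformly within the cell, and rotate each piece cyclically by an independent uniform amount. If $u_m$ are the sample points, then the points $v_m=g^{-1}(u_m)$ are i.i.d.\ uniform and independent of $(g,g')$. The data are the pairs $\bigl(g(v_m),g'(F_av_m)\bigr)$.

With probability at least $1-M^2/D$, the $v_m$ lie in distinct pieces, and so do the $F_av_m$. Given such $v_m$, the points $g(v_m)$ are distributed as independent uniform points of their cells, conditioned to lie in distinct pieces. The same holds independently for the points $g'(F_av_m)$. So the data are within total variation $2M^2/D$ of the following experiment: draw $M$ label pairs from $\Gamma_a$, and then draw independent uniform points in the labeled cells.

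That experiment can be simulated from $M$ samples of $p_a$ without knowing $a$. Take $D=200M^2$. Since $1/7-1/100>1/8$, it suffices to show that every randomized estimator based on $M$ samples of $p_a$ makes the stated error with probability at least $1/7$ for some $a$. Averaging over $g$ and $g'$ then yields a deterministic map $F$.

\emph{Part (ii).} Let $b=1/(2\sqrt M)$ and draw $a_2,\dots,a_n$ independently and uniformly from $\{0,b\}$. Then $\ell\le nb\le(1-\alpha)/2$. If $a$ and $a'$ differ in one coordinate, then
\[
\mathrm{KL}(p_a\|p_{a'})\le\chi^2(p_a\|p_{a'})\le2b^2 .
\]
By Pinsker's inequality, the laws of $M$ samples are within total variation $1/2$. So any guess of $a_j$ is wrong with probability at least $1/4$. The number of wrong guesses is at most $n-1$ and has mean at least $(n-1)/4$. It is therefore at least $(n-1)/8$ with probability at least $1/7$.

By~\eqref{eq:pia}, $\pi(j)$ is zero if $a_j=0$ and is at least $\alpha b/(2(1-\alpha))$ otherwise. Given an estimator of $\pi$, guess $a_j$ by thresholding at half this value. Each wrong guess contributes at least $\alpha b/(4(1-\alpha))$ to the $\ell^1$ error. With probability at least $1/7$, the error is thus at least
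\[
\frac{(n-1)\,\alpha b}{32(1-\alpha)}\ge\frac{\varrho}{128}.
\]

\emph{Part (iii).} Let $k=2\lceil\log n\rceil\le3\log n$ and $b=\frac1{10}\sqrt{k/M}$. Under prior $\iota\in\{0,1\}$, draw $a_2/b,\dots,a_n/b$ independently from the measure $\nu_\iota$ of (T4). The hypothesis on $M$ gives
\[
\ell\le nb\le(1-\alpha)/2,\qquad\sqrt M\,\|a\|_2^2\le\sqrt M\,nb^2\le0.03 .
\]

We first show that the two priors produce nearly the same data. Let $\bar p_a$ have density $\prod_j(1+a_jz_j)$. By orthogonality of the monomials in $z$,
\[
\chi^2(\bar p_a\|p_a)\le2\sum_{|S|\ge2}\prod_{j\in S}a_j^2\le2\|a\|_2^4 .
\]
By Pinsker's inequality, replacing $p_a$ with $\bar p_a$ changes the law of the $M$ samples by at most $0.03$ in total variation. After this replacement, the coordinates $j$ are independent under each prior. The $M$ signs $w_1,\dots,w_M$ observed in a coordinate $j\ge2$ have density
\[
\sum_{S\subseteq\{1,\dots,M\}}b^{|S|}\Bigl(\int t^{|S|}d\nu_\iota\Bigr)\prod_{m\in S}w_m .
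\]
The squared $L^2$ distance between the densities for $\iota=0$ and $\iota=1$ is at most
\[
4\sum_{l>k}\binom Ml b^{2l}\le4\sum_{l>k}(e/100)^l\le4e^{-2k}.
\]
Their total variation distance is therefore at most $e^{-k}\le n^{-2}$. Summing over the coordinates, the two original mixtures are within total variation $0.06+1/n$.

Next we separate the values to be estimated. By (T4), the two prior means of $\ell$ differ by
\[
\gamma\ge\frac{(n-1)b}{2k}\ge\frac{cn}{\sqrt{M\log n}} .
\]
Each prior variance is at most $nb^2=O(\gamma^2k^2/n)$. By Chebyshev's inequality, $\ell$ is within $\gamma/4$ of its mean with probability $1-O(k^2/n)$. On $[0,1-\alpha]$, the function $\ell\mapsto\alpha\ell/(1-\alpha+\ell)$ has derivative at least $\alpha/(4(1-\alpha))$. So the typical values of $1-\pi(1)$ under the two priors are at least $\alpha\gamma/(8(1-\alpha))$ apart.

Suppose an estimator had error below half this separation with probability above $6/7$ for every $a$. Thresholding it would test the two priors with error probabilities summing to at most $2/7+O(k^2/n)$. Every test has error probabilities summing to at least $0.94-1/n$, which is a contradiction for large $n$. Since $\alpha\gamma/(16(1-\alpha))\ge c\varrho/\sqrt{\log n}$, part (iii) follows.
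\end{proof}

\end{document}
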